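# Exponential Causal Asymmetry in Almost Every Topological ε-Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how irreversible a typical topological ε-machine is. These machines are the minimal, strongly connected, unifilar generators in which each state chooses uniformly among its outgoing edges. Enumeration up to six states had suggested that most are irreversible. For a fixed alphabet and $n\to\infty$ states, we prove that the irreversible fraction tends to one, and we find the size of the asymmetry. For almost every such machine the forward statistical complexity is $(1+o(1))\ln n$, the reverse statistical complexity is $\sqrt n$ up to logarithmic factors, and the reverse ε-machine has infinitely many recurrent states. The gap survives approximation. For fixed $\delta>0$, a summary of the future with entropy at most $n^{1/2-\delta}$ retains a vanishing fraction of the excess entropy. A predictor that scans backward with at most $\exp(n^{1/2-\delta})$ states removes a vanishing fraction of the redundancy. That redundancy is about $1/n$ per symbol, and $n$ states remove all of it in the forward direction.

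**A stationary record is equally random whether one reads it forward or backward. The memory needed to exploit its regularities, however, can depend on the direction. Designed examples show that the difference can be large, but they do not tell us what to expect of a process chosen without design. Here we answer that question for a standard library of finite-state processes. For nearly all large members of the library, retrodiction takes exponentially more memory than prediction. An observer with substantially less memory learns almost none of what the future reveals about the past.**

## I. Introduction

A process's ε-machine stores exactly the part of the past that matters for the future [1]. The same construction can be carried out in reverse time, and the two machines generally store different amounts of information [2]. This *causal asymmetry* gives even a stationary process an arrow of time.

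Ellison, Mahoney, James, Crutchfield, and Reichardt explored its range in Ref. [3]. They exhibited an *explosive* process, with two forward causal states and infinitely many reverse ones. They also tested the topological ε-machines enumerated in Ref. [4], with up to six states. More than 98% were irreversible, and the fraction appeared to approach one. Thompson *et al.* later constructed families with an unbounded gap between the forward and reverse statistical complexities. They also showed that quantum models need no more memory than the cheaper classical direction [5].

Three questions remain. Does the surveyed trend continue? How large is the asymmetry of a typical process? And does it matter to an observer who is content with an approximate model? The last question is essential, since an ε-machine keeps every predictive distinction, however small, and lossy models can be far cheaper [6].

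Here, we answer all three for the ensemble surveyed in Ref. [3], over any fixed alphabet. Almost every member is explosive and satisfies
$$
C_\mu^-=\exp\!\left[(\tfrac12+o(1))\,C_\mu^+\right].
$$
Up to logarithmic factors, the same memory is needed to capture any fixed fraction of the information that the future holds about the past.

The closest results on typical behavior come from automata theory. De Felice and Nicaud showed that reversing a random automaton's language generically takes a superpolynomial number of states [7]. That count ignores the states' probabilities and so gives no lower bound on their entropy. Quattropani and Sau found the meeting rate of two *independent* walks on a random automaton, and gave numerical evidence that walks driven by a *common* word behave similarly [8]. The common word is the case we need, and we prove the required estimates for it.

Section II fixes definitions and Sec. III states the result. Section IV describes a typical machine. Section V analyzes its reverse causal states, and Sec. VI treats lossy retrodiction. The appendices show that almost every machine is typical.

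## II. Processes and Machines

### A. Definitions

Fix an alphabet $\mathcal A=\{0,\dots,k-1\}$ with $k\ge2$. For a stationary process write $X_{i:j}=X_i\cdots X_{j-1}$, with past $X_{:0}$ and future $X_{0:}$. Information is measured in nats.

The *forward causal state* $\mathcal S_0^+$ is the conditional distribution of the future given the past. The *reverse causal state* $\mathcal S_0^-$ is the conditional distribution of the past given the future. Their entropies are the statistical complexities $C_\mu^+$ and $C_\mu^-$, and their values of positive probability are the recurrent causal states. The excess entropy is
$$
\mathbf E=I[X_{:0};X_{0:}]=I[\mathcal S_0^+;X_{0:}]=I[X_{:0};\mathcal S_0^-].
$$
The *redundancy* is $R=\ln k-h_\mu$, where $h_\mu$ is the entropy rate. Both $\mathbf E$ and $R$ are invariant under time reversal.

An *automaton* on a state set $Q$ is a partial map $(a,x)\mapsto ax$ from $Q\times\mathcal A$ to $Q$, extended to words. It is *complete* if no edge is missing. A *topological ε-machine* is a strongly connected automaton in which distinct states can read distinct sets of words [4]. It generates a process by choosing uniformly among the edges that leave the current state.

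Let $\mathcal T_n$ be the set of these machines on $\{1,\dots,n\}$. They have no nontrivial automorphisms, so fractions of $\mathcal T_n$ equal fractions of isomorphism classes.

Write $S_t$ for the machine's state and $\pi$ for its stationary distribution. It is standard that $S_t$ is almost surely a function of $X_{:t}$, that it is the forward causal state, and that $H[X_{0:T}|S_0]=Th_\mu$ [9]. Past and future are independent given $S_0$. Hence the conditional distribution of the past determines, and is determined by, that of $S_0$:
$$
\mathcal S_0^-\ \cong\ \mathbb P(S_0=\cdot\mid X_{0:}). \tag{1}
$$

### B. Summaries and Predictors

A *summary of the future* is a discrete variable $F$ computed from $X_{0:}$, possibly using independent randomness.

A *reverse predictor* is a deterministic finite-state device that scans from right to left. Its state determines a distribution $q$ for the next symbol $x$, and it updates its state after reading $x$. Its initial state may be any function of the half-sequence behind it. Its *saving* is the upper long-run average of $\mathbb E\ln[k\,q(x)]$, the reduction in code length per symbol.

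No saving exceeds $R$. A forward predictor is defined in the same way, and the $n$-state ε-machine is one with saving exactly $R$.

## III. The Survey at Large Size

We write $f\lesssim g$ if $f\le(\ln n)^Cg$ for large $n$, with $C$ depending only on $k$. We write $f=\tilde\Theta(g)$ if $f\lesssim g$ and $g\lesssim f$.

**Theorem 1.** *Fix $k\ge2$. As $n\to\infty$, a fraction $1-o(1)$ of the machines in $\mathcal T_n$ have all of the following properties.*

*(a) $C_\mu^+=\ln n-O(\ln\ln n)$ and $C_\mu^-=\tilde\Theta(\sqrt n)$.*

*(b) The reverse ε-machine has a countable infinity of recurrent states.*

*(c) $\mathbf E=\tilde\Theta(1)$. For every $h\ge1$, every summary of the future with $H[F]\le h$ satisfies*
$$
I[X_{:0};F]\lesssim(h/\sqrt n)^{1/21}\,\mathbf E .
$$

*(d) $R=\tilde\Theta(1/n)$. For every $h\ge1$, every reverse predictor with at most $e^h$ states has saving $\lesssim(h/\sqrt n)^{1/42}R$.*

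The exponents $1/21$ and $1/42$ are not optimized. The threshold $\sqrt n$ in (c) is sharp up to logarithms, since $F=\mathcal S_0^-$ retains all of $\mathbf E$.

The square root has a simple origin. By Eq. (1), retrodiction requires the likelihood of the observed future from each of the $n$ states. Trajectories that read the same symbols coalesce, and about $n/t$ remain after $t$ steps. One can therefore record $t$ symbols and one likelihood for each survivor. The cost, about $t+n/t$, is least at $t=\sqrt n$. Most of our work goes into showing that nothing much cheaper succeeds, even approximately.

## IV. Structure of a Typical Machine

### A. Definitions

Let $\mathcal C_n$ be the set of strongly connected complete automata on $\{1,\dots,n\}$. Let $\nu\in(1/2,1)$ solve $\nu=1-e^{-k\nu}$, and put
$$
N=\lfloor n/\nu\rfloor,\qquad \Lambda=\ln N,\qquad \ell=\lceil\Lambda^2\rceil .
$$
Thus $n\le N<2n$.

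Let $W$ be a sequence of independent uniform symbols, with law $\mathbb U$ and expectation $\mathbb E_U$. For a complete automaton define
$$
P_j(a,b)=\mathbb U(aW_{0:j}=b),\qquad K_j(a,b)=\mathbb U(aW_{0:j}=bW_{0:j}).
$$
Then $G_j=K_j-K_{j-1}$ is the probability that two walkers reading the same word first meet at step $j$.

Distinct states $a,b$ are *twins* if $ax=bx$ for all $x$. A *congruence* is an equivalence relation on states that is preserved by every symbol.

**Definition 1.** A member of $\mathcal C_n$ is *regular* if:

- **(P1)** For every word $w$ of length at most $3\ell$, each fiber of $a\mapsto aw$ has size $\lesssim1$.
- **(P2)** For $p\le4$ and $p$-tuples $\vec a,\vec b$, each with distinct entries, $\mathbb U(\vec aW_{0:\ell}=\vec b)\lesssim N^{-p}$.
- **(P3)** For all $a,b$, $\ |NG_{2\ell}(a,b)-1+K_\ell(a,b)|\le N^{-1/7}$.
- **(P4)** $\sum_a\sum_{j=1}^{\ell}P_j(a,a)\le N^{2/3}$.
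- **(P5)** Every congruence other than equality, with all classes of size at most $N^{1/10}$, has a class containing twins.
- **(P6)** The number $Y$ of triples $(a,b,x)$ with $a\ne b$ and $ax=bx$ is at most $4kn$.

A state $z$ is *central* if for every $a$ there is a $j\le3\ell$ with $P_j(a,z)\gtrsim1/N$.

The hidden exponents in this definition are fixed by the proof of the next result, given in App. A.

**Proposition 1.** *A uniformly random member of $\mathcal C_n$ is regular with probability $1-o(1)$. A uniformly random state of it is central with probability $1-o(1)$.*

**Definition 2.** A strongly connected automaton is *typical* if it arises from a regular one, its *completion*, by deleting one outgoing edge from each state of a set $Z$, where $|Z|\le\Lambda$, some state of $Z$ is central, and
$$
\sum_{z,z'\in Z}\sum_{j=1}^{\ell}P_j(z,z')\le N^{-1/4}. \tag{2}
$$
The states of $Z$ are its *defects*.

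**Proposition 2.** *A fraction $1-o(1)$ of $\mathcal T_n$ is typical.*

This is proved in App. B. We now fix a typical machine and establish (a)–(d) for it.

The notation $aw$, $P_j$, and $K_j$ always refers to the completion, while $\mathbb P$ and $\mathbb E$ refer to the machine's own process. Put $\kappa=k/(k-1)\le2$. If $a$ can read $w$ in the machine, then
$$
\mathbb P(w|a)=k^{-|w|}\kappa^{V}, \tag{3}
$$
where $V$ counts the steps that leave a defect. In particular, $\mathbb P$ and $\mathbb U$ agree until a defect is reached.

### B. Defects

Let $\gamma_T=\max_{z\in Z}\sum_{j=1}^TP_j(z,Z)$. By (P2), $P_j(a,b)\lesssim1/N$ for $j\ge\ell$. Together with Eq. (2), this gives
$$
\gamma_T\lesssim N^{-1/4}+T/N .
$$
Fix an integer $T_0\le N$ with $T_0\gtrsim N$ and $\gamma_{T_0}\le1/4$.

By Eq. (3), the machine returns from a defect to $Z$ within $T$ steps with probability at most $2\gamma_T$. For $T\le T_0$, the expected number of returns in that time is therefore at most $4\gamma_T$.

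**Lemma 1.** *$\pi(Z)=\tilde\Theta(1/N)$ and $\max_s\pi(s)\lesssim1/N$.*

*Proof.* The expected number of visits to $Z$ in $T_0$ steps is $T_0\pi(Z)$, and it is at most $1+4\gamma_{T_0}\le2$. Since some defect is central, the machine reaches $Z$ from any state within $3\ell$ steps with probability $\gtrsim1/N$. So $\pi(Z)\gtrsim1/N$. Finally, separating the paths that visit $Z$ gives $\pi(s)\le\max_aP_\ell(a,s)+\ell\,\pi(Z)$. ∎

This proves the estimate for $C_\mu^+=H[\pi]$ in (a). It also gives $R=\pi(Z)\ln\kappa=\tilde\Theta(1/n)$.

We will often use the following consequence of Eq. (3):
$$
\big\|\mathrm{Law}(S_0,X_{0:T})-\pi\otimes\mathbb U\big\|_{\rm TV}\le T\pi(Z)\lesssim T/N. \tag{4}
$$

### C. Coalescence

For a signed measure $\mu$ on $Q$, let $\mu_i$ be its random image under $a\mapsto aW_{0:i}$.

**Lemma 2.** *If $p\le4$ and $s_1,\dots,s_p$ take $d$ distinct values, then*
$$
\mathbb E_U[\pi_i(s_1)\cdots\pi_i(s_p)]\lesssim N^{-p}(1+i)^{p-d}.
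$$

*Proof.* The left side is the probability that $p$ walkers, started independently from $\pi$ and reading $W$, are at $\vec s$ at time $i$. For $i<\ell$ the bound follows from (P1) and Lemma 1.

In general we use downward induction on $d$. The *pattern* of a tuple records which entries are equal. It can only coarsen with time. Let $\sigma$ be the pattern of $\vec s$.

The initial probability of $\sigma$ is $\lesssim N^{d-p}$. There are at most $N^d$ tuples with this pattern, and each has $\lesssim1$ one-step predecessors. By induction, a predecessor with a finer pattern has probability $\lesssim N^{-p}(1+i)^{p-d-1}$ at each time up to $i$. (There is no finer pattern if $d=p$.) Summing over entry times, the probability of pattern $\sigma$ at time $i-\ell$ is $\lesssim N^{d-p}(1+i)^{p-d}$.

Now run the last $\ell$ steps. By (P2), a tuple of pattern $\sigma$ reaches $\vec s$ with probability $\lesssim N^{-d}$. By (P1) and induction, finer tuples contribute $\lesssim N^{-p}(1+i)^{p-d-1}$ in total. ∎

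Property (P3) implies, for all $a,b$,
$$
K_{2\ell}(a,b)\ge K_\ell(a,b)+G_{2\ell}(a,b)\ge1/(2N). \tag{5}
$$

**Lemma 3.** *For $1\le t\le N$, $\ \mathbb E_U|QW_{0:t}|\lesssim N/t$.*

*Proof.* Among $y$ states, the next $2\ell$ symbols merge at least $y(y-1)/(2N)$ ordered pairs on average. A fiber of size $q$ accounts for $q(q-1)$ pairs and for a loss of $q-1$ states. By (P1), the expected loss is therefore at least $(y-1)^2/B$ for some $B\lesssim N$.

Put $u_j=\mathbb E_U|QW_{0:2\ell j}|-1$. Jensen's inequality gives $u_{j+1}\le u_j-u_j^2/B$, and hence $u_j\le B/j$. The case $t<2\ell$ is trivial. ∎

### D. Excess Entropy

Blocks much shorter than $N$ reveal little of the redundancy. Let $D_T=T\ln k-H[X_{0:T}]$, the relative entropy of $X_{0:T}$ with respect to $\mathbb U$.

**Lemma 4.** *For $1\le T\le T_0$, $\ D_T\lesssim\beta:=(T/N)^2+TN^{-5/4}$.*

*Proof.* Let $V$ count the visits to $Z$ at times $0,\dots,T-1$. Under both $\mathbb P$ and $\pi\otimes\mathbb U$, a visit at a given time has probability $\lesssim1/N$, by Lemmas 1 and 2. It is followed by at most $4\gamma_T$ further visits on average. So $V(V-1)$ has expectation $\lesssim\beta$ under both laws. In particular $q=\mathbb P(V\ge2)\lesssim\beta$. Also $q\le2\gamma_T\le1/2$.

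Work under $\pi\otimes\mathbb U$, and put $\xi_j=k\,\mathbb P(W_j|S_0W_{0:j})-1$. This vanishes away from defects, is at most one in absolute value, and averages to zero over $W_j$. The true law of $(S_0,X_{0:T})$ has density $L=\prod_j(1+\xi_j)\le2^V$.

On $\{V\le1\}$ we have $L=1+\sum_j\xi_j$. So the density of $X_{0:T}$ restricted to that event is $y=1+y_1-y_2$, where
$$
y_1=\sum_j\mathbb E_U[\xi_j\mid W],\qquad y_2=\mathbb E_U\Big[\Big(1+\sum_j\xi_j\Big)1_{V\ge2}\,\Big|\,W\Big].
$$
The terms of $y_1$ are martingale differences bounded by $\pi_j(Z)$. Lemma 2 thus gives $\mathbb E_Uy_1^2\lesssim T^2/N^2$. Moreover $\mathbb E_Uy_2^2\le\mathbb E_U[(1+V)^21_{V\ge2}]\lesssim\beta$. Hence $\mathrm{Var}(y)\lesssim\beta$.

Split the process according to whether $V\le1$, and use convexity of relative entropy. Bound the first part by its $\chi^2$ divergence and the second by the divergence of $(S_0,X_{0:T})$. This gives
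$$
D_T\le\frac{\mathrm{Var}(y)}{1-q}+\mathbb E\big[1_{V\ge2}\ln(L/q)\big]\lesssim\beta ,
$$
where we used $\ln L\le V$ and $q\ln(1/q)\le2q\ln N+N^{-2}$. ∎

Now $\mathbf E\ge I[S_0;X_{0:T}]=TR-D_T$. Taking $T=\lfloor N/\Lambda^{C}\rfloor$ with $C$ large makes $D_T\le TR/2$. Therefore
$$
1\lesssim\mathbf E\le\ln n. \tag{6}
$$

## V. Explosive Irreversibility

### A. Pairs of Trajectories

The lemmas of this subsection do not use minimality. Call a pair of states *clear* if they are distinct and both lie outside $Z$. Call a measure on clear pairs *spread* if its mass lies between $1/4$ and $1$ and each pair has mass $\lesssim N^{-2}$.

**Lemma 5.** *Start two walkers from a spread measure and let them read $W_{0:3\ell}$.*

*(i) With probability $\gtrsim1/N$ they meet and neither visits $Z$.*

*(ii) For some $z\in Z$, there are $\gtrsim N$ states $b'\notin Z$ for which, with positive probability, the first nonclear pair is $(z,b')$.*

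*Proof.* Consider three events: the first walker visits $Z$, the second visits $Z$, and they meet. The first has probability $\gtrsim1/N$ by centrality, and so does the third by Eq. (5).

Fix the word. By (P1), $\lesssim1$ starting states lead to a visit to $Z$, and each starting state meets $\lesssim1$ others. So two of the events occur together for $\lesssim1$ starting pairs, and hence with probability $\lesssim N^{-2}$.

Thus the first and third events each occur alone with probability $\gtrsim1/N$. This proves (i). By (P1), any specified pair $(z,b')$ is visited with probability $\lesssim N^{-2}$. Since $|Z|\le\Lambda$, (ii) follows. ∎

Call a state *far* if the uniform walk from it visits $Z$ at times $0,\dots,\ell$ with probability at most $1/4$. Call $(a,b)$ *good* if both states are far and $K_\ell(a,b)\le1/4$.

By (P1) and Markov's inequality, $\lesssim1$ states are not far, and each far state forms a good pair with all but $\lesssim1$ states. Every successor of a defect is far, because $k\gamma_{\ell+1}=o(1)$.

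**Lemma 6.** *If $(a,b)$ is good, then $a$ and $b$ can read different sets of words. Moreover, for each $j\ge0$ there is a word $w_j$, readable from both, with $aw_j=bw_j$ and $\mathbb P(w_j|a)=\kappa^j\,\mathbb P(w_j|b)$.*

*Proof.* A good pair stays clear for $\ell$ steps with probability at least $1/4$. By (P2), the resulting measure is spread. Lemma 5(i) supplies $w_0$.

Lemma 5(ii) supplies words that lead through clear pairs to $(z,b')$, for $\gtrsim N$ states $b'\notin Z$. The symbol missing at $z$ is available at $b'$, which proves the first claim.

Append instead a symbol $x$ that is available at $z$. The state $zx$ is far, and $b'x$ takes $\gtrsim N$ values by (P1). So $(zx,b'x)$ is good for some choice of $b'$. By Eq. (3), we have moved from one good pair to another and multiplied the likelihood ratio by $\kappa$. Repeat this $j$ times and then merge the pair. ∎

**Lemma 7.** *Run the machine from $a$, and let a second walker start at $b$ and follow the emitted symbols in the completion. Their meeting time satisfies $\mathbb E\tau\lesssim N$, uniformly in $a,b$.*

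*Proof.* With probability $1-o(1)$, the machine leaves a defect at most once in its first $\ell$ steps. On that event each word has probability at most $2k^{-\ell}$. By (P2), each pair of distinct states then has probability $\lesssim N^{-2}$ at time $\ell$. Those involving a defect have total probability $o(1)$.

So either the walkers have met by time $\ell$ with probability at least $1/2$, or their law dominates a spread measure. In the second case Lemma 5(i) applies, since $\mathbb P$ and $\mathbb U$ agree away from defects. From any pair, then, they meet within $4\ell$ steps with probability $\gtrsim1/N$. The Markov property finishes the proof. ∎

### B. The Reverse Causal States

Let $t=\lceil\sqrt N\rceil$, and for each state $s$ put
$$
\lambda(s)=\lim_{j\to\infty}\frac{\mathbb P(X_{t:j}|s)}{\mathbb P(X_{t:j}|S_t)} .
$$
The ratio is constant once the two trajectories meet. By Eq. (3), it is either zero or $\kappa^v$ for an integer $v$ with $|v|\le\tau$. By Lemma 7, $|v|$ has mean $\lesssim N$ given any value of $X_{0:t}$. Hence $\lambda(s)$ has conditional entropy $O(\ln N)$.

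Bayes' rule and martingale convergence give
$$
\mathbb P(S_0=a|X_{0:})\ \propto\ \pi(a)\,\mathbb P(X_{0:t}|a)\,\lambda(aX_{0:t}).
$$
So $\mathcal S_0^-$ is a function of $X_{0:t}$ and of the values $\lambda(s)$ for $s\in QX_{0:t}$. It therefore takes countably many values. By Lemma 3 and Eq. (4),
$$
C_\mu^-\le t\ln k+O(\ln N)\,\mathbb E|QX_{0:t}|\lesssim t+N/t+N\cdot t/N\lesssim\sqrt N .
$$
This is the upper bound in (a).

Now take a good pair $(a,b)$. The event that $S_0=a$ and the future begins with $w_j$ has positive probability. On it, the posterior odds of $a$ against $b$ are almost surely $\kappa^j\pi(a)/\pi(b)$. These odds differ for each $j$, so infinitely many reverse causal states have positive probability. This proves (b).

## VI. Lossy Retrodiction

### A. Cancellation

Each value of a summary defines a test on $S_0$, and so a signed measure of total mass zero. When trajectories coalesce, positive and negative masses cancel. Later symbols cannot recover what has canceled. We show that the cancellation holds for very many tests at once.

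**Lemma 8.** *Let $\mu^1,\dots,\mu^r$, with $r\ge2$, be signed measures of total mass zero with $|\mu^f|\le2\pi$. For $t=\lceil\sqrt N\rceil$,*
$$
\mathbb E_U\max_f\|\mu^f_t\|_1\lesssim\alpha:=\left(\frac{\ln r}{\sqrt N}\right)^{1/4}+N^{-1/14}.
$$

*Proof.* Consider the increments
$$
\Delta_i^f=\|\mu^f_{i+1}\|_2^2-\|\mu^f_i\|_2^2=\sum_{a\ne b:\ aW_i=bW_i}\mu_i^f(a)\mu_i^f(b).
$$
For every $f$ we have $|\Delta_i^f|\le B_i$, where $B_i$ is the same sum with $2\pi_i$ in place of $\mu_i^f$.

Fix $W_i$ and expand $B_i^2$. By (P1), there are $\lesssim N^2$ terms with four distinct states and $\lesssim N$ terms with two or three. So Lemma 2 gives, for $i<t$,
$$
\mathbb E_UB_i^2\lesssim N^{-2}+N^{-3}(1+i)^2\lesssim N^{-2}.
$$

Next we bound the drift. Let $i\ge2\ell$ and $j=i+1-2\ell$. The matrix $K_\ell$ is positive semidefinite, since $\mu^\top K_\ell\mu=\mathbb E_U\|\mu_\ell\|_2^2$. As $\mu_j^f$ has total mass zero, (P3) yields
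$$
\mathbb E_U[\Delta_i^f\mid W_{0:j}]=(\mu_j^f)^\top G_{2\ell}\,\mu_j^f\le d:=4N^{-8/7}.
$$

We combine these bounds by a self-normalized exponential argument of the kind in Ref. [10]. Put $\bar B_i=\mathbb E_U[B_i^2\mid W_{0:j}]$. For all real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$. Hence, for $\theta>0$,
$$
\mathbb E_U\Big[\exp\Big(\theta(\Delta_i^f-d)-\tfrac{\theta^2}{2}(B_i^2+\bar B_i)\Big)\,\Big|\,W_{0:j}\Big]\le1 .
$$
Multiply these factors over the indices $2\ell\le i<t$ in one residue class modulo $2\ell$. Successive conditioning shows that the product has mean at most one. Summing over $f$ and applying Jensen's inequality gives, for that class,
$$
\mathbb E_U\max_f\sum_i\Delta_i^f\le\frac{\ln r}{\theta}+\sum_i\big(d+\theta\,\mathbb E_UB_i^2\big).
$$
Add the $2\ell$ classes and choose $\theta=N\sqrt{(\ln r)/t}$. Since $\|\mu_{2\ell}^f\|_2^2\lesssim1/N$ by (P1) and Lemma 1, we obtain
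$$
\mathbb E_U\max_f\|\mu_t^f\|_2^2\lesssim\frac{\sqrt{t\ln r}}{N}+tN^{-8/7}.
$$
Finally, $\|\mu_t^f\|_1^2\le|QW_{0:t}|\,\|\mu_t^f\|_2^2$. The Cauchy–Schwarz inequality and Lemma 3 complete the proof. ∎

### B. Summaries

For a summary $F$, put
$$
\Gamma(F)=\mathbb E\,\|\mathbb P(S_0=\cdot\,|F)-\pi\|_1 .
$$
Suppose first that $F$ takes at most $r$ values. We claim that $\Gamma(F)\lesssim\alpha^{1/3}$, and we may assume $\alpha\le1$.

Let $g_f$ be the sign of $\mathbb P(S_0=\cdot\,|F=f)-\pi$, minus its $\pi$-mean. Then $\Gamma(F)=\mathbb E\,g_F(S_0)$, and the measures $\mu^f=g_f\pi$ satisfy the hypotheses of Lemma 8.

Take $T=\lceil\alpha^{1/3}N\rceil$, so that $t\le T\le N$. Given $(S_0,X_{0:T})$, the distribution of $F$ depends only on $(X_{0:T},S_T)$. Use Eq. (4), and sum over all starting states that lead to the same $S_T=s$. This gives
$$
\Gamma(F)\le4T\pi(Z)+\mathbb E_U\sum_s\max_f|\mu_T^f(s)| .
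$$
The last sum is at most $2$. It is also at most $|QW_{0:T}|\max_f\|\mu_t^f\|_1$, because taking images cannot increase the $1$-norm. So it is at most the geometric mean of these two bounds. By the Cauchy–Schwarz inequality and Lemmas 3 and 8,
$$
\Gamma(F)\lesssim T/N+\sqrt{\alpha N/T}\lesssim\alpha^{1/3}.
$$

Now let $H[F]\le h$. We may assume $1\le h\le\sqrt N$, since (c) is otherwise trivial. Put $\eta=(h/\sqrt N)^{1/13}$. By Markov's inequality, the values of $F$ with probability below $e^{-h/\eta}$ have total probability at most $\eta$. Merging them changes $\Gamma$ by at most $2\eta$ and leaves at most $e^{h/\eta}+1$ values. Thus
$$
\Gamma(F)\lesssim\eta+\left(\frac{h}{\eta\sqrt N}\right)^{1/12}+N^{-1/42}\lesssim\left(\frac h{\sqrt N}\right)^{1/21}.
$$

By Fano's inequality, distributions on $n$ points at total variation distance $u$ have entropies within $u\ln n+H_2(u)$, where $H_2$ is the binary entropy. Concavity then gives
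$$
I[X_{:0};F]=I[S_0;F]\le\tfrac12\Gamma\ln n+H_2(\Gamma/2)\lesssim(h/\sqrt n)^{1/21}. \tag{7}
$$
With Eq. (6), this proves (c).

Take $F=\mathcal S_0^-$ and $h=\max(1,C_\mu^-)$. The left side of Eq. (7) is then $\mathbf E\gtrsim1$. Hence $C_\mu^-\gtrsim\sqrt n$, completing (a).

### C. Predictors

Consider a reverse predictor with at most $e^h$ states. We may assume $\vartheta=(h/\sqrt n)^{1/21}\le1$. Divide its input into blocks of length $T=\lceil\vartheta^{1/2}T_0\rceil$.

Shift any block to $X_{-T:0}$. On entering it, the predictor's state $F$ is a summary of the future with $H[F]\le h$. Given $F$, its successive forecasts define a probability distribution on the block. Its expected total saving on the block is therefore at most
$$
T\ln k-H[X_{-T:0}|F]\le D_T+I[X_{:0};F].
$$
By Lemma 4 and Eq. (7), its saving per symbol is
$$
\lesssim T/N^2+N^{-5/4}+\vartheta/T\lesssim\vartheta^{1/2}R .
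$$
This proves (d) and completes Theorem 1. ∎

### D. Uses

First, the theorem confirms the trend seen in Ref. [3]. That survey counted machines that use all $k$ symbols, as every typical machine does. Since $C_\mu^+\ne C_\mu^-$, almost every machine is irreversible, even if one allows a relabeling of symbols.

Second, the bidirectional machine of Ref. [3] has state entropy $C_\mu^++(C_\mu^--\mathbf E)$, where the term in parentheses is its oracular information. For a typical topological ε-machine, all but $\ln n$ of these $\tilde\Theta(\sqrt n)$ nats are therefore unavailable from the past.

Third, Ref. [5] proves that the quantum statistical complexity in either direction is at most $\min(C_\mu^+,C_\mu^-)$. The time reversal of almost every topological ε-machine thus has a quantum causal model with entropy at most $\ln n$. Its classical causal models need $\gtrsim\sqrt n$. In this ensemble of reversed processes, an exponential quantum memory advantage is the rule.

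## VII. Conclusion

Among topological ε-machines over a fixed alphabet, explosive irreversibility is typical. The memory for retrodiction is exponential in the memory for prediction, and accepting a fixed relative loss does not close the gap. The mechanism is coalescence. An observer moving forward follows one trajectory, while an observer moving backward must weigh all those that could have merged into it.

The typical process here has small redundancy per symbol. Some such smallness is necessary for a separation like (d), by the short-memory argument of Ref. [11]. For any $n$-state source, remembering the last $j$ symbols read gives a saving of at least $R-\mathbf E/(j+1)\ge R-(\ln n)/(j+1)$ in either direction. So recovering half of $R$ can require $\sqrt n$ nats of memory only if $R\lesssim n^{-1/2}$.

We have not determined the logarithmic factors or the exact tradeoff below the threshold. Ensembles with nonuniform transition probabilities, or with many missing edges, also remain open.

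## Appendix A: Random Automata Are Regular

### 1. Removing the conditioning

We use Korshunov's enumeration of strongly connected labeled automata [12]; see also Ref. [13]. For fixed $k\ge2$, their number has the same order as the number of surjections from $kn$ points onto $n$ points:
$$
|\mathcal C_n|=\Theta(n^{kn}g^n),\qquad g=\nu^{1-k}e^{-k(1-\nu)}. \tag{A1}
$$

In the spirit of Ref. [14], consider the *free* automaton on $N$ states, whose edges have independent uniform endpoints. A set of states is *closed* if no edge leaves it. Stirling's formula gives $\binom Nn=\Theta(n^{-1/2}\nu^{-n}e^{k(1-\nu)n})$. So the expected number of closed, strongly connected sets of size $n$ is
$$
\binom Nn|\mathcal C_n|N^{-kn}=\Theta(N^{-1/2}).
$$
Such sets are disjoint and $n>N/2$, so there is at most one. Given that it exists, the automaton on it is uniform in $\mathcal C_n$.

Properties (P1)–(P6) pass to closed subsets. For (P5), extend a congruence by singleton classes. It therefore suffices to prove them for the free automaton with failure probability $o(N^{-1/2})$.

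We reveal edges only as they are needed, following the annealed-walk method of Ref. [15]. An edge is *fresh* when first traversed. A *collision* is a fresh edge that lands on a state already known. When $\lesssim1$ states and edges are involved, any fixed number $q$ of collisions has probability $\lesssim N^{-q}$.

### 2. Elementary properties

*(P1).* Put $L=3\ell$, and fix a word $w$ of length at most $L$ and a state $s$. Choose $L$ independent uniform starting states and reveal their $w$-paths in turn.

To end at $s$, a path must enter the set consisting of $s$ and the earlier paths. Its first entry is at its start or by a fresh edge, and so has conditional probability at most $4L^3/N$. Hence the fiber over $s$ has $L$th moment at most $(4L^3)^L$. Its size exceeds $4k^2L^3$ with probability at most $k^{-2L}$. A union bound over at most $Nk^{L+1}$ choices of $(w,s)$ suffices.

*(P4).* A first return to $a$ requires a fresh edge landing on $a$. So $P_j(a,a)$ has mean at most $j/N$, and the sum in (P4) has mean at most $\ell^2$. Apply Markov's inequality.

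*(P5).* Consider an equivalence relation with $c\ge1$ nonsingleton classes, each of size at most $N^{1/10}$, containing $j+c\le2j$ states in all. There are at most $2^jN^{j+c}/c!$ such relations. Choose one representative in each of these classes.

If the relation is a congruence and no class contains twins, each representative has an edge into a nonsingleton class. This has probability at most $(2kj/N)^c$. The $kj$ edges of the other members must then land in prescribed classes, which has probability at most $N^{-0.9kj}\le N^{-1.8j}$. Summing over $c$ and $j$ gives
$$
\sum_{j\ge1}\big(2e^{2k}N^{-0.8}\big)^j=O(N^{-0.8}).
$$

*(P6).* The events $ax=bx$, indexed by symbols and unordered pairs, are pairwise independent. So $Y$ has mean $k(N-1)$ and variance $O(N)$. It exceeds $2kN$ with probability $O(1/N)$.

### 3. Walkers reading a common word

Let $j_0=\lceil4\log_k\Lambda\rceil$. Call a possibly partial automaton *untangled* if at most two words of length $j_0$ lead from any given state to any given state.

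**Lemma 9.** *Given any revealed forest with at most $2\ell+2$ states, the free automaton is tangled with probability $\lesssim1/N$.*

*Proof.* Fix $v$ and reveal all walks of length $j_0$ from it. Two collisions have probability $\lesssim N^{-2}$. Otherwise the revealed graph is a forest plus at most one edge $e$.

A directed walk from $v$ to $v'$ is then determined by the number of times it uses $e$. Among walks that use $e$, length increases strictly with that number. So at most two have length $j_0$. Sum over $v$. ∎

In a *round*, $p\le4$ walkers start at distinct known states and read one new uniform word of length $\ell$. At each step they move in a fixed order. We use at most $\lceil\Lambda\rceil$ rounds, so at most $5\Lambda^3$ states are ever known.

**Lemma 10.** *Given the earlier rounds, the probability that all of the following hold is at most $N^{-4}$: the walkers are distinct through time $\ell-1$; there are at most three collisions; the revealed graph is untangled; and some walker takes no fresh edge.*

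*Proof.* Call a state *full* if all its edges are revealed. While the walkers are distinct, a walker that discovers a state leaves it by a fresh edge. That edge is the first revealed there, so it does not fill the state. Any other fresh edge is either its walker's first, or its first after a collision. Thus, on the stated event, at most seven states become full in the round.

Fix a walker and divide the first $\ell-1$ steps into blocks of length $j_0+1$. Call a block *eventful* if the revealed graph is tangled at its start, or if during it this walker takes a fresh edge, a state becomes full, or two walkers coincide.

Suppose the graph is untangled at the start of a block. At most $10\Lambda^3\le k^{j_0}/2$ words of length $j_0$ keep the walker among the states that are full at that time. So with probability at least $1/2$ it is at some other state within $j_0$ steps. Unless the block is already eventful, the next symbol then selects a fresh edge with probability at least $1/k$.

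Each block is therefore eventful with conditional probability at least $1/(2k)$. There are $\Omega(\Lambda^2/\ln\Lambda)$ blocks, and the stated event allows the walker without a fresh edge at most seven eventful ones. The binomial tail bound, summed over walkers, gives the result. ∎

*(P2).* Declare $\vec a$ and $\vec b$ known. Suppose a round takes $\vec a$ to $\vec b$ with fewer than $p$ collisions. Some walker then has no collision. Had it taken a fresh edge, it would have discovered a new state at every later step, and could not have ended in $\vec b$. So it took none.

By Lemma 10, a round takes $\vec a$ to $\vec b$ and leaves the graph untangled with conditional probability at most $q$, for some $q\lesssim N^{-p}$. Running $r=\lceil\Lambda\rceil$ rounds gives
$$
\mathbb E\big[1_{\rm untangled}\,\mathbb U(\vec aW_{0:\ell}=\vec b)^r\big]\le q^r ,
$$
where the expectation is now over the automaton. By Markov's inequality, the automaton is untangled and exceeds the bound $e^{10}q$ with probability at most $N^{-10}$. Sum over at most $4N^8$ pairs of tuples, and apply Lemma 9 with the empty forest.

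*(P3).* Fix $a\ne b$, and suppose two walkers from these states first meet at time $\ell$. Suppose also that both take a fresh edge and that there is at most one collision. One walker has no collision, so its endpoint is discovered at the last step. The other must then land on that state by a fresh edge. This has probability at most $1/N$.

If the graph stays untangled, the other cases have probability $\lesssim N^{-2}$, by the collision bound and Lemma 10. Two rounds therefore give
$$
\mathbb E\big[1_{\rm untangled}\,(NG_\ell(a,b))^2\big]\le1+\Lambda^C/N .
$$

Conversely, with probability at least $(1-\Lambda^C/N)/N$, the only collision of a first round is a last edge that joins the two walkers. The revealed graph is then a tree, and Lemma 9 applies. Increasing $C$ if necessary,
$$
\mathbb E\big[1_{\rm untangled}\,NG_\ell(a,b)\big]\ge1-\Lambda^C/N .
$$
Together these give $\mathbb E[1_{\rm untangled}(NG_\ell(a,b)-1)^2]\lesssim1/N$.

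Except with probability $\lesssim N^{-2/3}$, the mean of $(NG_\ell-1)^2$ over distinct pairs is thus at most $N^{-1/3}$. The mean of $|NG_\ell-1|$ is then at most $N^{-1/6}$. For all $a,b$,
$$
NG_{2\ell}(a,b)-1+K_\ell(a,b)=\sum_{a'\ne b'}\mathbb U\big((a,b)W_{0:\ell}=(a',b')\big)\,\big(NG_\ell(a',b')-1\big).
$$
By (P2), the right side has absolute value $\lesssim N^{-1/6}$. This proves (P3).

### 4. Central states

**Lemma 11.** *Fix $C\ge1$ and $0<\varepsilon\le1/4$. With probability $1-o(1/N)$, every set of at least $N/\Lambda^C$ states reaches at least $(1-\varepsilon)n$ states within $J=\lceil3C\ln\Lambda\rceil$ steps.*

*Proof.* The probability that some set of $s\le10^{-3}N$ states, together with its successors, has size at most $3s/2$ is bounded by
$$
\binom Ns\binom N{\lfloor s/2\rfloor}\Big(\frac{3s}{2N}\Big)^{2s}\le\big(15\sqrt{s/N}\big)^s\le2^{-s}.
$$
So we may assume that every set of size between $\sqrt N$ and $10^{-3}N$ grows by a factor $3/2$ in one step.

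Let $2\zeta>0$ be the minimum of $1-e^{-kv}-v$ on $[10^{-3},\nu-\varepsilon/4]$. Choose a constant $0<\eta<10^{-3}$ with $\binom N{\lceil\eta N\rceil}\le e^{\zeta^2N/k}$. Explore breadth-first from a *seed* set of $\lceil\eta N\rceil$ states. The successive endpoints are independent and uniform, and we pad them with further draws if the search stops.

By McDiarmid's inequality, for $u\le N$ the first $ku$ endpoints include at least $N(1-e^{-ku/N})-\zeta N$ states, except with probability $e^{-2\zeta^2N/k}$. We may assume this for every seed and every $u$. A ball about a seed, with size between $10^{-3}N$ and $(\nu-\varepsilon/4)N$, then gains $\zeta N$ states at the next step.

The given set reaches $10^{-3}N$ states within $\lceil C\log_{3/2}\Lambda\rceil$ steps. Choose a seed among them. A bounded number of further steps reaches $(\nu-\varepsilon/4)N\ge(1-\varepsilon)n$ states. The total is at most $J$ for large $N$. ∎

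Now restrict to the closed set of size $n$. For each $a$, the states $s$ with $P_\ell(a,s)\ge1/(2N)$ carry at least half of the probability. By (P2), there are $\gtrsim N$ of them.

Say that $a$ *feeds* $z$ if $P_j(a,z)\ge k^{-J}/(2N)$ for some $j\le\ell+J$. By Lemma 11, each state feeds all but $\varepsilon n$ states. So all but $2\varepsilon n$ states $z$ are fed by at least half of the states.

For such a $z$ and any $a$, at least $n/4$ states both are fed by $a$ and feed $z$. Hence
$$
\sum_{i,j\le\ell+J}P_{i+j}(a,z)\ge\frac n4\cdot\frac{k^{-2J}}{4N^2}\gtrsim\frac1N .
$$
Since $2(\ell+J)\le3\ell$, the state $z$ is central, with a hidden exponent that does not depend on $\varepsilon$. Letting $\varepsilon\to0$ completes the proof of Proposition 1. ∎

## Appendix B: Almost Every Machine Is Typical

### 1. Atypical automata

A strongly connected automaton with $m$ missing edges can be completed in $n^m$ ways. Each way gives a different pair consisting of a member of $\mathcal C_n$ and a set of $m$ marked edges. Let $p_{n,m}$ be the probability that a uniformly random such pair violates the requirements of Definition 2 on the completion and the deleted edges. The number of atypical, strongly connected automata with $m$ missing edges is then at most
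$$
n^{-m}\binom{kn}{m}|\mathcal C_n|\,p_{n,m}\le\frac{k^m}{m!}|\mathcal C_n|\,p_{n,m}.
$$

Fix $m\ge1$. With probability $1-o(1)$, the completion is regular, the marked edges leave distinct states, and one of these states is central. By (P4), the sum in Eq. (2) has mean $O(N^{-1/3})$ over the choice of these states. Markov's inequality gives $p_{n,m}\to0$.

By dominated convergence, only $o(|\mathcal C_n|)$ incomplete, strongly connected automata are atypical. For $n\ge2$, every member of $\mathcal T_n$ is incomplete. It remains to show that $|\mathcal T_n|=\Omega(|\mathcal C_n|)$.

### 2. Minimal automata

As in the count of minimal acceptors in Ref. [16], twins are the main obstruction.

**Lemma 12.** *The fraction of $\mathcal C_n$ without twins is bounded away from zero for large $n$.*

*Proof.* The *row* of a state $a$ is $(ax)_{x\in\mathcal A}$. Let $c_j$ count the members of $\mathcal C_n$ that satisfy (P6) and have exactly $n-j$ distinct rows. We describe a switching that lowers $j$ by one.

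In each class of equal rows, keep one state $b$ at least distance from state $1$. Choose any other member $a$ of any class. There are $j$ choices. Fix a symbol $x$ other than the first symbol of a chosen shortest path from $a$ to $1$, taking any symbol if $a=1$.

Redirecting the edge $(a,x)$ preserves strong connectivity. Indeed, $a$ still reaches $1$. A shortest path from $1$ to $b$ uses no edge out of $a$, so the old target $bx$ is still reachable.

Choose a new target with at most one $x$-predecessor. At least $n/2$ states qualify. The move removes at least two triples counted by $Y$ and adds at most two, so (P6) persists. By (P6), only $O(\sqrt n)$ states agree with $a$ on another symbol. Hence at least $n/3$ targets give $a$ a row different from all others.

The move can be undone from the pair $(a,b)$. These states still agree on some symbol, so there are at most $4kn$ possibilities. Thus $c_j\,j\,n/3\le4kn\,c_{j-1}$, and $\sum_jc_j\le e^{12k}c_0$. By Proposition 1, $\sum_jc_j=(1-o(1))|\mathcal C_n|$. ∎

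Choose a label $z$, and a twin-free, strongly connected, complete automaton on the other $n-1$ labels. Replace one edge $u\xrightarrow{x}v$ by $u\xrightarrow{x}z\xrightarrow{0}v$. Give $z$ no edge labeled $1$, and choose its other $k-2$ edges freely.

The choices can be recovered from the result. By Lemma 12 and Eq. (A1), we obtain $\Omega(n^k|\mathcal C_{n-1}|)=\Omega(|\mathcal C_n|)$ strongly connected automata. Each has one defect and no twins among its other states. All but $o(|\mathcal C_n|)$ of them are typical.

In a typical one, call two states equivalent if they can read the same words. The defect is alone in its class, so this relation is a congruence of the completion, and no class contains twins. By Lemma 6, no class contains a good pair. Every class therefore has size $\lesssim1$. By (P5) the relation is equality, and the automaton belongs to $\mathcal T_n$.

Hence $|\mathcal T_n|=\Omega(|\mathcal C_n|)$, which proves Proposition 2. ∎

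## References

[1] J. P. Crutchfield and K. Young, Phys. Rev. Lett. **63**, 105 (1989); C. R. Shalizi and J. P. Crutchfield, J. Stat. Phys. **104**, 817 (2001).

[2] J. P. Crutchfield, C. J. Ellison, and J. R. Mahoney, "Time's barbed arrow," Phys. Rev. Lett. **103**, 094101 (2009).

[3] C. J. Ellison, J. R. Mahoney, R. G. James, J. P. Crutchfield, and J. Reichardt, "Information symmetries in irreversible processes," Chaos **21**, 037107 (2011); arXiv:1107.2168.

[4] B. D. Johnson, J. P. Crutchfield, C. J. Ellison, and C. S. McTague, "Enumerating finitary processes," arXiv:1011.0036.

[5] J. Thompson, A. J. P. Garner, J. R. Mahoney, J. P. Crutchfield, V. Vedral, and M. Gu, "Causal asymmetry in a quantum world," Phys. Rev. X **8**, 031013 (2018).

[6] S. Still, J. P. Crutchfield, and C. J. Ellison, Chaos **20**, 037111 (2010); S. E. Marzen and J. P. Crutchfield, J. Stat. Phys. **163**, 1312 (2016).

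[7] S. De Felice and C. Nicaud, "Brzozowski algorithm is generically super-polynomial for deterministic automata," Developments in Language Theory (2013).

[8] M. Quattropani and F. Sau, "On the meeting of random walks on random DFA," arXiv:2204.02827.

[9] N. F. Travers and J. P. Crutchfield, J. Stat. Phys. **145**, 1181 (2011); "Equivalence of history and generator ε-machines," arXiv:1111.4500.

[10] B. Delyon, "Exponential inequalities for sums of weakly dependent variables," Electron. J. Probab. **14**, 752 (2009).

[11] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," STOC (2018).

[12] A. D. Korshunov, Kybernetika **12**, 31 (1976); "Enumeration of finite automata," Problemy Kibernetiki **34**, 5 (1978).

[13] F. Bassino and C. Nicaud, "Enumeration and random generation of accessible automata," Theor. Comput. Sci. **381**, 86 (2007).

[14] A. Carayol and C. Nicaud, "Distribution of the number of accessible states in a random deterministic automaton," STACS (2012).

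[15] C. Bordenave, P. Caputo, and J. Salez, "Random walk on sparse random digraphs," Probab. Theory Relat. Fields **170**, 933 (2018).

[16] F. Bassino, J. David, and A. Sportiello, "Asymptotic enumeration of minimal automata," STACS (2012).
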